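# When Hard Covariate Shifts Cease to Exist: A Conservation Law for Random Feature Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Can covariate shifts be ranked by difficulty without knowing the sample size or the width of the model? We answer this question for the high-dimensional limit of random feature ridge regression, with Gaussian covariates, an isotropic linear target, spectra bounded away from zero and infinity, and test covariances of equal trace. Let $s$ be the training scale, $t$ the explicit plus activation-induced ridge, and $\xi>0$ the ratio of the activation's mean slopes at the test and training scales. If $\xi>1$, or if the label noise variance exceeds $2(t+s)/\xi-s$, a conservation law holds: along an explicit curve of models, a fixed positively weighted integral of the error gap between any two shifts is zero. No definition of hardness can then order even one pair of distinct shifts. The boundary is exact, since outside this region every training spectrum with infinite support admits strictly ordered shifts. For $\xi\le1$ we also identify the largest valid order, and the exact noise range in which the order of Tripuraneni, Adlam and Pennington is valid for all training spectra.

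## 1 Introduction

A robustness benchmark usually comes with a ranking of its test sets, from mild to severe. Such a ranking is useful when it holds for every model being compared. The paper [1], and its later versions [2, 3], proposed a ranking of this kind for random feature regression. It calls a shift harder if the shift moves test variance monotonically toward directions in which the training data vary less. Harder shifts are then argued to increase the test error at every sample size and width.

This monotonicity condition is only sufficient, and it leaves most pairs of shifts unranked. One may hope for a better definition that ranks more pairs, tolerates more label noise, or drops the restriction $\xi\le1$ on the scale mismatch. We determine how much of this is possible. The obstruction is an identity: beyond an explicit boundary, whatever one shift costs relative to another on some models, it repays exactly on others.

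### 1.1 Contributions

We work in the limiting model of [1] and compare shifts of equal test scale. Write $\sigma_\epsilon^2$ for the noise variance, and set

$$T_1=\frac{2t}{\xi},\qquad T_2=t+\inf_{0<v<1}\Big(\frac tv+sv\Big),\qquad T_3=\frac{2(t+s)}{\xi}-s. \tag{1}$$

When $t\le s$, the middle threshold is $T_2=t+2\sqrt{st}$.

1. We prove a conservation law when $\xi>1$ or $\sigma_\epsilon^2>T_3$. It makes all distinct shifts incomparable, for every admissible training spectrum (Theorem 1).
2. We prove a matching converse. When $\xi\le1$ and $\sigma_\epsilon^2\le T_3$, every training spectrum with infinite support admits strictly ordered shifts (Theorem 2).
3. For $\xi\le1$, we give a necessary and sufficient condition for one shift to hurt every model at least as much as another (Theorem 3).
4. For $\xi\le1$, we show that the order of [1] is valid for all spectra exactly when $\sigma_\epsilon^2\le T_1$ (Theorem 4). At equal training and test scales, its comparison with the unshifted distribution is valid for all spectra exactly when $\sigma_\epsilon^2\le T_2$ (Theorem 5).

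### 1.2 Related Work

The closest work is [1–3], from which we take the limiting error formula. The variance part of that formula is also given by Lee et al. [4]. Proposition 3 of [1] asserts that harder shifts increase the ridgeless error when $\xi\le1$, with no restriction on the noise. Our results show that a restriction is needed. The later versions impose one ($\sigma_\epsilon^2\le\omega$ in the notation below; we quote this from memory and do not use it). The need for $\xi\le1$ is noted in [1] for its own order. We show that no other order can avoid it.

Canatar et al. [5] optimize test distributions to help or hurt kernel regression at a given sample size. Mallinar et al. [6] exhibit shifts that switch between beneficial and malignant for linear interpolators as overparameterization varies. Patil et al. [7] study the optimal ridge under shift, and LeJeune et al. [8] study monotone relations between shifted and unshifted risks. To our knowledge, no earlier work characterizes the order common to all sample sizes and widths, or shows that every pair of error curves can be forced to cross.

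Our coordinates use the effective ridge of Jacot et al. [9]. Schaffer's conservation law [10] averages over tasks, whereas ours fixes the task distribution and averages over model and sample sizes. In this it resembles Bode's sensitivity integral [11]. The proof of Theorem 2 adapts the duality proof of Runge's theorem [12].

## 2 Ordering Covariate Shifts in Random Feature Regression

**Problem setup and notation.** There are $m$ training inputs $x_i\sim\mathcal N(0,\Sigma)$ in $\mathbb R^{n_0}$. Their labels are $\beta^\top x_i/\sqrt{n_0}+\epsilon_i$, where $\beta\sim\mathcal N(0,I)$ and $\epsilon_i\sim\mathcal N(0,\sigma_\epsilon^2)$. The predictor is kernel ridge regression with ridge $\gamma\ge0$ and kernel

$$n_1^{-1}\,\sigma(Wx/\sqrt{n_0})^\top\sigma(Wx'/\sqrt{n_0}),$$

where $W\in\mathbb R^{n_1\times n_0}$ is standard Gaussian. Its test error is the expected squared error against the noiseless label at $x\sim\mathcal N(0,\Sigma^*)$.

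All dimensions diverge, with $n_0/m\to\phi$ and $n_0/n_1\to\psi$. We call $(\phi,\psi)\in(0,\infty)^2$ a *model*. As in [1], the case $\gamma=0$ means the subsequent limit $\gamma\downarrow0$, and it excludes $\phi=\psi$.

**Spectral assumptions.** Let $(\lambda_i,v_i)$ be the eigenpairs of $\Sigma$, and let $r_i=v_i^\top\Sigma^*v_i$. Put $s=\mathbb E_\mu\lambda$ and $s_*=\mathbb E_\mu r$, where $\mu$ is as follows.

**Assumption 1.** The norms of $\Sigma$ and $\Sigma^*$ stay bounded. The empirical law of $(\lambda_i,r_i)$ converges to a law $\mu$ with compact support in $(0,\infty)^2$.

**Assumption 2.** The activation $\sigma$ is locally absolutely continuous and not affine, and $\sigma,\sigma'$ grow at most exponentially. For $Z\sim\mathcal N(0,1)$, both $\mathbb E\sigma'(\sqrt sZ)$ and $\mathbb E\sigma'(\sqrt{s_*}Z)$ are positive.

Define

$$\rho=\big(\mathbb E\sigma'(\sqrt sZ)\big)^2,\qquad \omega=\operatorname{Var}\sigma(\sqrt sZ)/\rho-s>0,$$

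and define $\rho_*,\omega_*$ in the same way from $s_*$. Put

$$\xi=\sqrt{\rho_*/\rho},\qquad g=\gamma/\rho,\qquad t=\omega+g,\qquad k=2/\xi-1.$$

Then $T_1=t+kt$ and $T_3=t+k(t+s)$.

We fix the activation, $\gamma$, $\sigma_\epsilon^2$, $s_*$ and the training spectrum $\mu_{\rm train}$, which is the law of $\lambda$. A *shift* is any $\mu$ with this marginal and this test scale. Its limiting error $E_\mu$ is given by the formula in Appendix A, which we take as the definition for every shift. The error depends on $\mu$ only through $\mathbb E_\mu[r|\lambda]$, so we identify shifts for which these functions agree. The unshifted law $r=\lambda$ is denoted $\mu_\emptyset$.

**Definition 1** ([1]). The shift $\mu_2$ is *harder* than $\mu_1$ if $\mathbb E_{\mu_1}[r|\lambda]/\mathbb E_{\mu_2}[r|\lambda]$ is nondecreasing in $\lambda$. When $s_*=s$, a shift is *hard* if it is harder than $\mu_\emptyset$, and *easy* if $\mu_\emptyset$ is harder than it.

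**Definition 2.** We write $\mu_1\preceq\mu_2$ if $E_{\mu_1}\le E_{\mu_2}$ for every model.

Any valid notion of hardness that does not depend on sample size or width is contained in $\preceq$. This remains true if the notion depends on the activation, ridge, noise and training spectrum.

### 2.1 Why must errors cross?

The mechanism is already visible at finite sample size, for any kernel, when the noise and the ridge vary together.

**Proposition 1.** *Fix a positive semidefinite kernel $K$ and training inputs. Let the target be a centered Gaussian process with covariance $K$. Take two test distributions with the same finite value of $\mathbb EK(x,x)$. Let $E_1(\gamma),E_2(\gamma)$ be their kernel ridge errors when $\sigma_\epsilon^2=(1+a)\gamma$, where $a>1$ is fixed. Then*

$$\int_0^\infty\big(E_2(\gamma)-E_1(\gamma)\big)\,\gamma^{1/a-1}\,d\gamma=0.$$

*Proof.* Let $\mathbf K$ be the Gram matrix and $K_x$ the vector of kernel values at $x$. Put $F_x(\gamma)=K(x,x)-K_x^\top(\mathbf K+\gamma)^{-1}K_x$. Expanding the square shows that the error at $x$ is $F_x+(\sigma_\epsilon^2-\gamma)F_x'$.

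Let $G$ be the difference of the two test averages of $F_x$. The integrand equals $a(\gamma^{1/a}G)'$. The function $G$ is a difference of bounded monotone functions. Equality of the two values of $\mathbb EK(x,x)$ gives $|G|+\gamma|G'|=O(1/\gamma)$ at infinity. So the integral converges absolutely, and both boundary terms vanish. ∎

In random feature regression the noise and ridge can stay fixed, because the sample size moves an effective ridge. For $\kappa>0$, define

$$u=\frac{\kappa}{\kappa+\lambda},\qquad p=\mathbb E[\lambda u],\qquad b=\mathbb E[\lambda u^2],\qquad N(\kappa)=\frac{\omega+p}{\kappa}.$$

**Lemma 1.** *Models correspond bijectively to triples $(\kappa,\tilde\gamma,z)$ with $\kappa>0$, $\tilde\gamma\ge0$, $0\le z<1$, $\tilde\gamma z=g$ and $(\tilde\gamma,z)\ne(0,0)$, through*

$$1/\phi=N(\kappa)+\tilde\gamma/\kappa,\qquad \psi=(1-z)/N(\kappa). \tag{2}$$

*The limiting error is*

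$$E_\mu=(1-\xi)^2s_*+\xi^2\Big(c\,\omega_*+P\,\mathbb E_\mu[ru]+Q\,\mathbb E_\mu[ru(1-u)]\Big), \tag{3}$$

*where*

$$P=k+c,\qquad Q=\frac{\sigma_\epsilon^2-\omega-\tilde\gamma(1+c)}{\omega+\tilde\gamma+b},\qquad c=\frac{\psi\,[\tilde\gamma(p-b)+(\sigma_\epsilon^2+p)(\omega+b)]}{\kappa z(\omega+\tilde\gamma+b)+\psi\tilde\gamma(\omega+b)}.$$

For two shifts, put $G(\kappa)=\mathbb E_{\mu_2}[ru]-\mathbb E_{\mu_1}[ru]$. Since $\kappa\,\partial_\kappa u=u(1-u)$, their error gap is a first-order differential expression in $G$:

$$E_{\mu_2}-E_{\mu_1}=\xi^2\big(PG+Q\,\kappa G'\big). \tag{4}$$

### 2.2 Main Result: A Conservation Law and Its Exact Range

**Theorem 1.** *Suppose that either*

*(a) $\xi\le1$ and $\sigma_\epsilon^2>T_3$, or*

*(b) $\xi>1$, with any $\sigma_\epsilon^2\ge0$.*

*Then there are an open interval $J$, a curve of models $(\phi,\psi(\phi))$ for $\phi\in J$, and a continuous weight $w>0$ such that, for all shifts $\mu_1,\mu_2$,*

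$$\int_J\big(E_{\mu_2}-E_{\mu_1}\big)\,w(\phi)\,d\phi=0. \tag{5}$$

*The integral converges absolutely. If $\mu_1\ne\mu_2$, the integrand takes both signs, so $\preceq$ is equality. In case (a), $\psi(\phi)$ can be any prescribed positive constant.*

Case (a) therefore applies to one fixed network of any width. Its learning curves under any two distinct shifts must cross.

The weight $w$ need not have finite mass. For a finite spectrum it can be replaced by a probability distribution.

**Corollary 1.** *Under the hypotheses of Theorem 1, suppose $\mu_{\rm train}$ has $L$ atoms. There is a probability distribution on at most $L$ models of the curve under which the mean test error is the same for all shifts.*

The law also constrains the linear trends of [1]. Take $\gamma=0$ in case (a). If $\mu_2$ has a steeper trend line than $\mu_1$ at some sample size with $\phi>\psi$, then it has the *lower* error in weighted average over all smaller sample sizes (Appendix B).

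The hypotheses of Theorem 1 cannot be weakened.

**Theorem 2.** *Suppose $\xi\le1$ and $\sigma_\epsilon^2\le T_3$.*

*(a) If $\mu_{\rm train}$ has infinite support, then for every shift $\mu$ there are shifts $\mu^\pm$ with $E_{\mu^-}<E_\mu<E_{\mu^+}$ for every model.*

*(b) Let $\lambda_{\min}$ be the smallest point of the support. If $\mathbb E\lambda^2\le(t+s)\lambda_{\min}$, then $\mu_1\preceq\mu_2$ whenever $\mu_2$ is harder than $\mu_1$.*

Thus the boundary is the same for every spectrum with infinite support and mean $s$. For the nearly isotropic spectra in (b), the transition is abrupt. The whole order of Definition 1 is valid at $\sigma_\epsilon^2=T_3$, and no distinct shifts are comparable above it.

### 2.3 The Largest Valid Order

For $\xi\le1$, define

$$a_-(\kappa)=-\frac{\omega+p}{k(\omega+b)+p-b},\qquad a_+(\kappa)=\frac{\sigma_\epsilon^2-t}{k(t+b)}.$$

**Theorem 3.** *Suppose $\xi\le1$. Then $\mu_1\preceq\mu_2$ if and only if*

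$$G+a_-\kappa G'\ge0\quad\text{and}\quad G+a_+\kappa G'\ge0\qquad\text{for all }\kappa>0.$$

The first inequality compares the shifts at infinite sample size, and the second compares them at infinite width. These two limiting families decide the comparison for all models.

### 2.4 How Far Does the Original Order Extend?

In this section the training spectrum varies while its mean $s$ stays fixed.

**Theorem 4.** *Suppose $\xi\le1$. The implication "if $\mu_2$ is harder than $\mu_1$, then $\mu_1\preceq\mu_2$" holds for all training spectra if and only if $\sigma_\epsilon^2\le T_1$.*

*If $\xi=1$ and $\sigma_\epsilon^2>2t$, then*

$$\sup\frac{E_{\mu_1}}{E_{\mu_2}}=\frac{\sigma_\epsilon^4}{4t(\sigma_\epsilon^2-t)},$$

*where the supremum is over spectra, models and pairs with $\mu_2$ harder than $\mu_1$.*

Comparisons with the unshifted distribution tolerate more noise. Say that a model *respects hardness* if $E_\mu\ge E_{\mu_\emptyset}$ for every hard $\mu$ and $E_\mu\le E_{\mu_\emptyset}$ for every easy $\mu$.

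**Theorem 5.** *Suppose $s_*=s$.*

*(a) At any noise level, every model with $E_{\mu_\emptyset}\le s$ respects hardness.*

*(b) If $\sigma_\epsilon^2\le T_2$, every model respects hardness.*

*(c) If $\sigma_\epsilon^2>T_2$, consider the $\alpha$-spike spectrum*

$$\tfrac1{\alpha+1}\delta_{s\alpha}+\tfrac\alpha{\alpha+1}\delta_{s/\alpha}$$

*of [1]. For all large $\alpha$, there is a model for which every nontrivial hard shift strictly helps and every nontrivial easy shift strictly hurts.*

The zero predictor has error $s$. So part (a) preserves the practical message of [1] for every model that beats it in distribution. That condition does not protect comparisons between two shifts: the counterexamples for Theorem 4 have unshifted error arbitrarily close to zero.

## 3 Examples

The numbers here are evaluations of (1) and (3), not simulations.

**ReLU.** Here $\xi=1$. With $s=s_*=1$ and $\gamma=0$, we have $t=1-2/\pi$.

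| Statement | Exact range of $\sigma_\epsilon^2$ |
|---|---|
| Harder shifts never lower the error, for all spectra | up to $T_1\approx0.727$ |
| All models respect hardness, for all spectra | up to $T_2\approx1.569$ |
| Some distinct shifts are comparable, for any given spectrum with infinite support | up to $T_3\approx1.727$ |

For a concrete reversal, take the 4-spike spectrum with $\sigma_\epsilon^2=3$, $\psi=1$ and $\kappa=16$, so that $\phi\approx13.3$. The unshifted error is $1.471$. The hard shift $\Sigma^*=I$ lowers it to $1.396$.

**Tanh.** The mean slope $\mathbb E\operatorname{sech}^2(\sqrt sZ)$ is strictly decreasing in $s$. Hence $\xi>1$ whenever $s_*<s$. However slightly the test scale is reduced, no two distinct shifts of that scale are comparable, even with noiseless labels.

## 4 Conclusion

In this model, and for training spectra with infinite support, a nontrivial ranking of equal-trace shifts exists precisely when $\xi\le1$ and $\sigma_\epsilon^2\le T_3$. Inside that region Theorem 3 gives the largest ranking. Outside it a conservation law rules out every ranking.

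Apart from Proposition 1, these results concern the proportional limit with an isotropic linear target and a ridge held fixed across models. We do not treat anisotropic targets, learned features, or a ridge retuned for each model.

## A The Limiting Error

We use the main theorem of [3], with the variance written as in [4, Theorem 3.1]. The independent disagreement computed there is $2V_\mu$. Let $\gamma>0$, and define

$$\mathcal I_{i,j}=\phi\,\mathbb E\frac{\lambda^i}{(\phi+x\lambda)^j},\qquad \mathcal I^*_{i,j}=\phi\,\mathbb E_\mu\frac{r\lambda^{i-1}}{(\phi+x\lambda)^j},$$

$$\tau=\frac{\sqrt{(\psi-\phi)^2+4x\psi\phi\gamma/\rho}+\psi-\phi}{2\psi\gamma},\qquad \bar\tau=\frac1\gamma+\frac\psi\phi\Big(\tau-\frac1\gamma\Big).$$

Here $x$ is the unique positive solution of $x(\omega+\mathcal I_{1,1})=1-\gamma\tau$. The test error converges to $E_\mu=B_\mu+V_\mu$, where

$$B_\mu=(1-\xi)^2s_*+2\xi(1-\xi)\mathcal I^*_{1,1}+\xi^2\phi\,\mathcal I^*_{1,2},$$

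$$\begin{aligned}V_\mu={}&\frac{\rho_*\psi x}{\phi\gamma+\rho\gamma(\tau\psi+\bar\tau\phi)(\omega+\phi\mathcal I_{1,2})}\Big[\gamma\tau(\omega_*+\phi\mathcal I^*_{1,2})\mathcal I_{2,2}\\&+(\sigma_\epsilon^2+\mathcal I_{1,1})(\omega+\phi\mathcal I_{1,2})(\omega_*+\mathcal I^*_{1,1})+\tfrac\phi\psi\gamma\bar\tau(\sigma_\epsilon^2+\phi\mathcal I_{1,2})\mathcal I^*_{2,2}\Big].\end{aligned}$$

**Proof of Lemma 1.** Put $\kappa=\phi/x$, $\tilde\gamma=\gamma\tau/x$ and $z=\gamma\bar\tau$. Then

$$\mathcal I_{1,1}=p,\qquad \phi\mathcal I_{1,2}=b,\qquad x\mathcal I_{2,2}=p-b.$$

The same identities hold for the starred functionals, with $p_*=\mathbb E_\mu[ru]$ and $b_*=\mathbb E_\mu[ru^2]$. The equations for $x,\tau,\bar\tau$ become (2), together with $\tilde\gamma z=g$ and $\tilde\gamma,z\ge0$.

Eliminating $\tilde\gamma$ and $z$ gives

$$\kappa\,(1/\phi-N)(1-\psi N)=g.$$

The function $N=\omega/\kappa+\mathbb E[\lambda/(\lambda+\kappa)]$ has negative derivative and decreases from $\infty$ to $0$. On the half-line where both bracketed factors are nonnegative, the left side increases strictly from $0$ to $\infty$. So the solution is unique and is continuous in $g\ge0$. It has $\tilde\gamma=z=0$ only when $g=0$ and $\phi=\psi$. Conversely, (2) assigns a model to each admissible triple.

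Let $D=\kappa z(\omega+\tilde\gamma+b)+\psi\tilde\gamma(\omega+b)>0$. The prefactor of $V_\mu$ equals $\xi^2\psi/D$. Therefore

$$B_\mu=(1-\xi)^2s_*+\xi^2\big[(k-1)p_*+b_*\big],$$

$$V_\mu=\xi^2\big[c_1(\omega_*+b_*)+c_2(\omega_*+p_*)+c_3(p_*-b_*)\big],$$

with nonnegative coefficients

$$c_1=\frac{\psi\tilde\gamma(p-b)}D,\qquad c_2=\frac{\psi(\sigma_\epsilon^2+p)(\omega+b)}D,\qquad c_3=\frac{\kappa z(\sigma_\epsilon^2+b)}D. \tag{6}$$

Adding the two parts gives (3), with $c=c_1+c_2$ and $Q=c_3-1-c_1$. Substitution verifies that

$$(\omega+\tilde\gamma+b)(c_3-c_1)+\tilde\gamma c=\sigma_\epsilon^2+b,$$

which gives the stated form of $Q$. Continuity covers $\gamma=0$. ∎

When $\xi\le1$ we have $P\ge k\ge1$, and we write $a=Q/P$.

**Lemma 2.** *If $\xi\le1$, every model satisfies*

$$-1\le a_-(\kappa)\le a\le\max\{0,a_+(\kappa)\}.$$

*For each fixed $\kappa$, there are models with $\psi\to0$, $c\to0$ and $a\to a_+(\kappa)$. There are also models with $\phi\to0$ and $a\to a_-(\kappa)$.*

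*Proof.* We have $\tilde\gamma\ge g$. So if $Q>0$, then $Q\le(\sigma_\epsilon^2-t)/(t+b)$. Together with $P\ge k$, this proves the upper bound.

By (6), $c_1\le\bar c:=(p-b)/(\omega+b)$. Since $k\ge1$,

$$a\ge-\frac{1+c_1}{k+c_1}\ge-\frac{1+\bar c}{k+\bar c}=a_-\ge-1.$$

For the first limit, let $z\uparrow1$ with $\tilde\gamma=g/z$. Then $\psi\to0$, $c\to0$ and $Q\to(\sigma_\epsilon^2-t)/(t+b)$. For the second, let $\tilde\gamma\to\infty$ with $z=g/\tilde\gamma$. Then $\phi\to0$, $c_1\to\bar c$ and $c_2,c_3\to0$. ∎

## B Proof of the Conservation Law

Write $\Delta=E_{\mu_2}-E_{\mu_1}$. The two shifts have equal scale, and their support is compact in $(0,\infty)^2$. Hence

$$|G|+\kappa|G'|\le C\min(\kappa,1/\kappa). \tag{7}$$

If $G$ vanishes on a half-line, then $\mu_1=\mu_2$. Indeed, expanding $G$ in powers of $1/\kappa$ shows that all moments of the compactly supported signed measure $(\mathbb E_{\mu_2}[r|\lambda]-\mathbb E_{\mu_1}[r|\lambda])\,\mu_{\rm train}$ vanish.

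Consider a smooth curve of models indexed by $\kappa\in(\kappa_1,\infty)$, along which $Q\ne0$ and $d\phi/d\kappa>0$. Fix a point $\kappa_2$ of this interval, and define

$$M(\kappa)=\exp\int_{\kappa_2}^\kappa\frac{P}{Q}\,\frac{d\kappa'}{\kappa'},\qquad w=\frac{M}{\kappa|Q|}\frac{d\kappa}{d\phi}.$$

Neither function depends on the shifts. By (4),

$$\frac{M}{\kappa Q}\,\Delta=\xi^2(MG)'. \tag{8}$$

It suffices to find a curve on which $(MG)'$ is integrable and $MG$ tends to zero at both ends. Then (5) follows. Moreover, if $\Delta$ does not take both signs, then $MG$ is monotone with zero limits. This forces $G=0$, and so $\mu_1=\mu_2$.

**Case (a).** Fix $\psi>0$, and define $\kappa_\psi>0$ by $\psi N(\kappa_\psi)=1$. For $\kappa>\kappa_\psi$, take $z=1-\psi N$ and $\tilde\gamma=g/z$. Equation (2) gives $d\phi/d\kappa>0$.

As $\kappa\to\infty$, we have $z\to1$, $\tilde\gamma\to g$, $b\to s$ and $c\to0$. Therefore

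$$\frac PQ\longrightarrow\frac{k(t+s)}{\sigma_\epsilon^2-t}\in(0,1).$$

The inclusion is exactly the hypothesis $\sigma_\epsilon^2>T_3$. Thus $M+\kappa|M'|=O(\kappa^\theta)$ for some $\theta<1$. By (7), $MG\to0$ and $(MG)'$ is integrable at infinity.

Let $(\kappa_1,\infty)$ be the largest half-line inside $(\kappa_\psi,\infty)$ on which $Q>0$. We claim that $P/Q\ge C'/(\kappa-\kappa_1)$ near $\kappa_1$, for some $C'>0$.

- Suppose $g>0$. As $\kappa\downarrow\kappa_\psi$, we have $\tilde\gamma\to\infty$, so $Q$ becomes negative. Hence $\kappa_1>\kappa_\psi$ and $Q(\kappa_1)=0$. Smoothness gives $Q\le C(\kappa-\kappa_1)$, while $P\ge1$.
- Suppose $g=0$. Then $Q=(\sigma_\epsilon^2-\omega)/(\omega+b)$ is positive and bounded, so $\kappa_1=\kappa_\psi$. Here $P\ge c=\psi(\sigma_\epsilon^2+p)/(\kappa z)$, and $z\le C(\kappa-\kappa_1)$.

This proves the claim. It follows that $M$ is increasing and that $M(\kappa)\to0$ as $\kappa\downarrow\kappa_1$. Since $G$ and $G'$ are bounded near $\kappa_1>0$, both requirements hold at this end too.

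**Case (b).** Now $|k|<1$. Choose a constant $\tilde\gamma>\max(g,\sigma_\epsilon^2)$ so large that

$$\theta_0:=\Big(|k|+\frac{\sigma_\epsilon^2+s}{\tilde\gamma}\Big)\frac{\tilde\gamma+\omega+s}{\tilde\gamma-\sigma_\epsilon^2}<1.$$

Put $z=g/\tilde\gamma$, and let $\kappa$ range over $(0,\infty)$. Equation (2) defines a curve with $d\phi/d\kappa>0$, and $Q<0$ all along it.

By (6),

$$0\le c\le\frac{p-b}{\omega+b}+\frac{\sigma_\epsilon^2+s}{\tilde\gamma}.$$

The quantity $p-b=\mathbb E[\lambda u(1-u)]$ tends to zero at both ends of the curve. Hence $\limsup|P/Q|\le\theta_0$ at both ends. For any $\theta\in(\theta_0,1)$, this gives

$$M+\kappa|M'|\le C\max(\kappa,1/\kappa)^\theta.$$

Together with (7), this verifies both requirements and proves Theorem 1. ∎

**Relation to linear trends.** Take $\gamma=0$ and $\phi>\psi$. Then $\tilde\gamma=0$, and the width enters (3) only through $c$. The slope of $E_\mu$ against $E_{\mu_\emptyset}$ is therefore $S_\mu=\xi^2(\omega_*+p_*)/(\omega+p)$, as in [1]. In case (a), integrating (8) gives

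$$\int_{\phi_0}^\infty\Delta\,w\,d\phi=-\Big[M\,(\omega+p)\,(S_{\mu_2}-S_{\mu_1})\Big]_{\phi=\phi_0}.$$

This is the statement made in Section 2.2.

**Proof of Corollary 1.** Differences of shifts span a vector space of dimension $L-1$. Each model on the curve defines a linear functional on this space, namely its error gap.

Suppose zero is not in the convex hull of these functionals. By separation, there is a nonzero direction on which all of them are nonnegative. Two shifts that differ by a small multiple of this direction contradict Theorem 1. So zero lies in the convex hull. By Carathéodory's theorem, it is a convex combination of at most $L$ of the functionals. ∎

## C Existence and Characterization of Ordered Shifts

From now on $\xi\le1$. Put $h_a(u)=u+au(1-u)$. Equation (3) becomes

$$E_\mu=(1-\xi)^2s_*+\xi^2c\,\omega_*+\xi^2P\,\mathbb E_\mu[r\,h_a(u)], \tag{9}$$

and

$$\partial_\lambda h_a(u)=-\frac{\kappa\,\ell(\lambda)}{(\kappa+\lambda)^3},\qquad \ell(\lambda)=(1+a)\lambda+(1-a)\kappa. \tag{10}$$

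We also use the following fact, as do [1–3]. If $\mu_2$ is harder than $\mu_1$ and $F$ is nonincreasing on the spectrum, then

$$\mathbb E_{\mu_1}[rF(\lambda)]\le\mathbb E_{\mu_2}[rF(\lambda)]. \tag{11}$$

This is Chebyshev's association inequality under the probability measure $\mathbb E_{\mu_2}[r|\lambda]\,\mu_{\rm train}/s_*$.

**Proof of Theorem 2.** By Lemma 2 and the hypothesis $\sigma_\epsilon^2\le T_3$,

$$-1\le a\le\frac{t+s}{t+b}.$$

So $\ell$ is nondecreasing, and $\ell(\lambda)\ge2\kappa$ for $\lambda\ge\kappa$. For $\lambda<\kappa$,

$$(t+b)\,\ell(\lambda)\ge2(t+s)\lambda-(s-b)(\kappa+\lambda). \tag{12}$$

We also have

$$s-b=\mathbb E[\lambda(1-u)(1+u)]\le2\,\mathbb E\frac{\lambda^2}{\lambda+\kappa}\le\frac{2\,\mathbb E\lambda^2}{\kappa+\lambda_{\min}}. \tag{13}$$

For part (b), these bounds give $\ell(\lambda_{\min})\ge0$. By (10), $h_a(u)$ is nonincreasing in $\lambda$ on the spectrum. Now apply (11).

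For part (a), put $\Lambda_0=2\,\mathbb E\lambda^2/(t+s)$ and $\Lambda=\Lambda_0+1$. If $\Lambda_0<\kappa$, then (13) gives $(s-b)(\kappa+\Lambda_0)\le4\,\mathbb E\lambda^2$. So (12) shows that $\ell(\Lambda_0)\ge0$, and this inequality holds for every model.

Write $\ell(\lambda)=(1+a)(\lambda-\Lambda_0)+\ell(\Lambda_0)$. The two coefficients are nonnegative and not both zero. Thus $\ell(\Lambda)>0$, and for complex $\lambda$,

$$|\ell(\lambda)|\le\max(1,|\lambda-\Lambda_0|)\,\ell(\Lambda).$$

For each model $\iota$, regard $h_a(u)$ as a holomorphic function $f_\iota$ of $\lambda$ on $\operatorname{Re}\lambda>0$. Normalize it by setting

$$H_\iota(\lambda)=\frac{f_\iota(\lambda)-f_\iota(\Lambda)}{|f_\iota'(\Lambda)|}.$$

Then $H_\iota(\Lambda)=0$ and $H_\iota'(\Lambda)=-1$. By (10),

$$|H_\iota'(\lambda)|\le\max(1,|\lambda-\Lambda_0|)\,\max\big(1,\Lambda/\operatorname{Re}\lambda\big)^3,$$

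uniformly in $\iota$. Let $\mathcal X$ be the Banach space of bounded real functions on the set of models, with the supremum norm. Cauchy's estimates show that $H=(H_\iota)_\iota$ is a real-analytic map from $(0,\infty)$ to $\mathcal X$.

Consider the subspace

$$\mathcal V=\Big\{\int Hq\,d\mu_{\rm train}\ :\ q\text{ continuous},\ \int q\,d\mu_{\rm train}=0\Big\}\subset\mathcal X.$$

Let $\mathcal L$ be a bounded linear functional that vanishes on $\mathcal V$. Taking $q$ to be $\mathcal L\circ H$ minus its mean shows that $\mathcal L\circ H$ is constant on the support of $\mu_{\rm train}$. This support is infinite and compact, so it has an accumulation point in $(0,\infty)$. Hence the analytic function $\mathcal L\circ H$ is constant on $(0,\infty)$. Differentiating at $\Lambda$ gives $\mathcal L(\mathbf 1)=0$.

By the Hahn–Banach theorem, $\mathbf 1$ lies in the closure of $\mathcal V$. So some continuous mean-zero $q$ satisfies $\int H_\iota q\,d\mu_{\rm train}\ge1/2$ for every model $\iota$.

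For small $\varepsilon>0$, let $\mu^\pm$ be the shifts with conditional means $\mathbb E_\mu[r|\lambda]\pm\varepsilon q(\lambda)$. By (9),

$$\pm(E_{\mu^\pm}-E_\mu)\ge\tfrac12\,\varepsilon\,\xi^2P\,|f_\iota'(\Lambda)|>0$$

for every model. ∎

**Proof of Theorem 3.** By (4), the error gap has the sign of $G+a\kappa G'$. The two limits in Lemma 2 prove necessity.

For sufficiency, we first show that $G\ge0$. Wherever $G<0$, the first inequality gives $\kappa G'\le G/|a_-|<0$. So once $G$ is negative it keeps decreasing, which contradicts (7).

The expression $G+a\kappa G'$ is affine in $a$, and it is nonnegative at $a_-$, $0$ and $a_+$. It is therefore nonnegative on $[a_-,\max\{0,a_+\}]$. By Lemma 2, this interval contains the value of $a$ for every model with that $\kappa$. ∎

## D Sharp Thresholds for the Original Order

For $|a|\le1$, the function $h_a$ is nondecreasing on $[0,1]$. For $a>1$ it is concave. It then rises to its maximum $(1+a)^2/(4a)$ at $u=(1+a)/(2a)$, and falls to $h_a(1)=1$. In both cases $h_a\ge0$ on $[0,1]$.

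**Proof of Theorem 4.** Put $\bar a=(\sigma_\epsilon^2-t)/(kt)$. By Lemma 2, $-1\le a\le\max(0,\bar a)$. If $\sigma_\epsilon^2\le T_1$, then $\bar a\le1$, and (11) proves the implication.

Now suppose $\sigma_\epsilon^2>T_1$, so that $\bar a>1$. Put $R=(1+\bar a)^2/(4\bar a)>1$. For small $\varepsilon>0$, let the training spectrum be uniform on

$$\lambda_1=\varepsilon^2,\qquad \lambda_2=\varepsilon\,\frac{\bar a-1}{\bar a+1},\qquad \lambda_3=3s-\lambda_1-\lambda_2.$$

Take $\kappa=\varepsilon$. As $\varepsilon\to0$, we have $p,b\to0$ and $a_+\to\bar a$. Also $u(\lambda_1)\to1$ and $u(\lambda_2)=(1+\bar a)/(2\bar a)$. By Lemma 2, we can choose models with $c\to0$ and $a\to\bar a$.

Let $\mu_1$ and $\mu_2$ have values of $r$ proportional to $(\varepsilon,1,\varepsilon)$ and $(1,\varepsilon,\varepsilon^3)$ respectively, each normalized to mean $s_*$. The ratio of the first to the second is increasing, so $\mu_2$ is harder. Nevertheless,

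$$\mathbb E_{\mu_1}[rh_a]\to s_*R,\qquad \mathbb E_{\mu_2}[rh_a]\to s_*.$$

Thus $E_{\mu_1}>E_{\mu_2}$ for small $\varepsilon$. The unshifted error $c\omega+(1+c)p+Q(p-b)$ of these models tends to zero.

When $\xi=1$, this example has $E_{\mu_1}/E_{\mu_2}\to R=\sigma_\epsilon^4/(4t(\sigma_\epsilon^2-t))$. For the matching upper bound, let $h^\uparrow(u)=\max_{0\le v\le u}h_a(v)$. The shape of $h_a$ and the bound $a\le\bar a$ give $h_a\le h^\uparrow\le Rh_a$. By (11), every pair with $\mu_2$ harder than $\mu_1$ satisfies

$$\mathbb E_{\mu_1}[rh_a]\le\mathbb E_{\mu_1}[rh^\uparrow]\le\mathbb E_{\mu_2}[rh^\uparrow]\le R\,\mathbb E_{\mu_2}[rh_a].$$

Since $c\,\omega_*\ge0$, equation (9) yields $E_{\mu_1}\le RE_{\mu_2}$. ∎

**Proof of Theorem 5.** Here $\xi=k=1$ and $\omega_*=\omega$. Put $\bar h=\mathbb E[\lambda h_a]/s$. We first show that a model respects hardness whenever $\bar h\le1$.

The function $h_a$ is monotone or concave, and $h_a(1)=1\ge\bar h$. So the set $\{u\in[0,1]:h_a(u)\ge\bar h\}$ is an interval that ends at $1$.

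For a hard shift, the ratio $Y=\mathbb E_\mu[r|\lambda]/\lambda$ is nondecreasing in $u$. Hence there is a constant $Y_0$ such that $(Y-Y_0)(h_a-\bar h)\ge0$ almost surely. Using $\mathbb E_\mu r=s$ and $\mathbb E[\lambda(h_a-\bar h)]=0$, we obtain

$$E_\mu-E_{\mu_\emptyset}=P\,\mathbb E\big[\lambda\,(Y-Y_0)(h_a-\bar h)\big]\ge0.$$

For an easy shift the inequality is reversed.

*(a)* By (9), $E_{\mu_\emptyset}=c\omega+(1+c)s\bar h\ge s\bar h$. So $E_{\mu_\emptyset}\le s$ implies $\bar h\le1$.

*(b)* Put $v=p/s\in(0,1)$. The Cauchy–Schwarz inequality gives $b\ge sv^2$. By Lemma 2 and the hypothesis $\sigma_\epsilon^2\le T_2$,

$$a\le\frac{t/v+sv}{t+sv^2}=\frac1v.$$

Since $0\le(p-b)/s\le v-v^2$, it follows that

$$\bar h=v+a\,\frac{p-b}{s}\le v+\frac{v-v^2}{v}=1.$$

*(c)* Choose $v\in(0,1)$ with $(\sigma_\epsilon^2-t)v>t+sv^2$, and take $\kappa=s\alpha v/(1-v)$. Then $u(s\alpha)=v$. As $\alpha\to\infty$, we have $u(s/\alpha)\to1$ and $b\to sv^2$. Therefore

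$$h_{a_+}\big(u(s/\alpha)\big)-h_{a_+}(v)\longrightarrow(1-v)\Big(1-\frac{(\sigma_\epsilon^2-t)\,v}{t+sv^2}\Big)<0.$$

By Lemma 2, for each large $\alpha$ a sufficiently wide model has $h_a(u(s/\alpha))<h_a(u(s\alpha))$. On a two-atom spectrum, a nontrivial hard shift moves test variance from the larger eigenvalue to the smaller one, and a nontrivial easy shift does the opposite. By (9), the first strictly lowers the error and the second strictly raises it. ∎
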